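# Sharp Thresholds for Quantum Rényi Size Bounds on Conjunctive Queries with Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case output size of a conjunctive query $Q$ with functional dependencies is governed by an exponent $s(Q)$. Uotila and Lu bounded the output size by a Rényi entropy program over classical states with one order $\alpha\in(0,1)$, and proved that its value is either at most one or infinite. We admit quantum superpositions, give the body and the head separate orders $\alpha,\beta\in[0,\infty]$, and determine exactly when the program is finite. Queries are chased, with nonempty head and nonempty left-hand sides of dependencies. The dependencies are imposed on the computational-basis support of the state. For queries without projection this is the only restriction on the state. With projection, the projected variables stay classical and superposed answers share their witnesses.

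For orders below one, the program is finite if and only if $\frac{\beta}{1-\beta}\ge s(Q)\frac{\alpha}{1-\alpha}$. In that case, and also for $\alpha\le1\le\beta$, its value is at most $s(Q)$ and tends to $s(Q)$ as the relation size $b$ grows. For orders above one, it is finite if and only if $b^{1/\alpha-1}>1-1/C(Q)$, where $C(Q)$ is the color number. The main tool replaces any quantum state by a mixture of conditional distributions on its support, with the same total entropy and no larger marginal entropies on average. We also show that tightness fails, even for von Neumann entropy, when dependencies are defined by equality of spectra.

## 1 Introduction

Information theory is the standard tool for bounding the number of answers to a database query. Atserias, Grohe, and Marx [2] obtained the tight bound for joins without constraints. Gottlob, Lee, Valiant, and Valiant (GLVV) [11] added functional dependencies, and placed the worst-case exponent $s(Q)$ between a color number $C(Q)$ and the value of a linear program. Gogacz and Toruńczyk [10] characterized $s(Q)$ by an optimization over Shannon entropies.

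Uotila and Lu [19] asked what quantum entropies can say about this problem. Their program maximizes the Rényi entropy of the head while every body atom has entropy at most one, with logarithms to the base $b$ of the relation size. Their dichotomy theorem says that, for an order in $(0,1)$, the value is at most one if some atom determines the head and is infinite otherwise. Thus the program gives no finite bound when $s(Q)>1$. It also contains a constraint that excludes every non-classical state.

In this paper we address both limitations. We allow superpositions of tuples, and we use order $\alpha$ in the body and order $\beta$ in the head. Table 1 shows the outcome. The earlier dichotomy is the diagonal $0<\alpha=\beta$ of the upper left cell, restricted to classical states.

| | $\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|
| $\alpha<1$ | tight if $\frac{\beta}{1-\beta}\ge s(Q)\frac{\alpha}{1-\alpha}$, otherwise $+\infty$ | tight | tight |
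| $\alpha=1$ | $+\infty$ | tight | tight |
| $\alpha>1$ | $+\infty$ | $+\infty$ | finite if and only if $b^{1/\alpha-1}>1-\frac1{C(Q)}$ |

*Table 1. The program over admissible states (Definition 1), under the conventions of Section 2.1. "Tight" means at most $s(Q)$, with limit $s(Q)$ as $b\to\infty$.*

Our contributions are the following.

- We show that the von Neumann entropies of any state dominate a mixture of Shannon entropy vectors with the same total entropy, supported on the same tuples (Theorem 2). Hence $s(Q)$ is also the optimal exponent for admissible quantum states.
- We prove the classification in Table 1 (Theorem 3). For orders below one we also find the exact rate of divergence (Corollary 2).
- We construct a query for which the spectral notion of dependency proposed in [19] gives a von Neumann exponent strictly above $s(Q)$ (Theorem 4).

Section 2 fixes notation and Section 3 recalls the classical bounds. Section 4 contains the new results, and Sections 5 and 6 discuss them.

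**Related research.** Shannon-type inequalities do not suffice for tight size bounds [1, 17], so strong subadditivity does not automatically carry $s(Q)$ over to quantum states. Indeed, Sun [18] and Fanizza [9] recently showed that some balanced non-Shannon inequalities fail for von Neumann entropy. We borrow their use of polymatroid duality in Theorem 4. For joins without dependencies, the quantum Shearer inequality is known [5, 6].

The relation between the orders in Table 1 is the one in the adjoint Brascamp–Lieb inequalities of Bennett and Tao [4]. Our passage from order one to smaller orders is a quantum version of their principle.

Linden, Mosonyi, and Winter [15] showed that quantum Rényi entropies of one fixed order other than $0$ and $1$ obey no homogeneous inequality except non-negativity. Our unbounded families adapt their Lemmas 1 and 5 and the construction in [19]. Above order one, Audenaert's inequality $\|\rho_A\|_\alpha+\|\rho_B\|_\alpha\le1+\|\rho_{AB}\|_\alpha$ [3] gives our finiteness statement for the Cartesian product of two relations.

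## 2 Prerequisites

### 2.1 Conjunctive queries

Let
$$Q=R_0(u_0)\leftarrow R_{i_1}(u_1)\wedge\dots\wedge R_{i_m}(u_m)$$
have variable set $V$, with every variable occurring in the body. We also write $u_j$ for the set of variables in the list $u_j$. The query is *full* if $u_0=V$.

The dependencies declared on the relations induce a set $\mathcal F$ of dependencies $A\to B$ between variables. The closure $\mathrm{cl}(U)$ is the least superset of $U$ that contains $B$ whenever it contains $A$ and $A\to B\in\mathcal F$. All databases satisfy the declared dependencies, and $\mathrm{rmax}(D)$ is the size of the largest body relation.

Throughout, **the head and all left-hand sides of dependencies are nonempty, and $Q=\mathrm{chase}(Q)$.** The last condition means that if two atoms with the same relation symbol have the same variables in the left-hand positions of a dependency, they also have the same variables in its right-hand positions.

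A *table* is a finite set $T$ of tuples over $V$, and $\pi_UT$ is its projection onto $U$. A distribution satisfies $\mathcal F$ if its support does. We read a sequence of tuples as one tuple whose values are sequences. In particular, products of tables satisfying $\mathcal F$ satisfy $\mathcal F$.

### 2.2 Quantum states and entropies

Each variable $x$ has a Hilbert space $\mathcal H_x$ of arbitrary finite dimension, with a fixed computational basis. Put $\mathcal H_U=\bigotimes_{x\in U}\mathcal H_x$, and let $\rho_U$ be the reduced state of $\rho$ on $\mathcal H_U$. A state is *classical* if it is diagonal. The pinching $\Delta_U$ dephases the variables in $U$. The *table* of a positive semidefinite operator is
$$\mathrm{tab}(\rho)=\{t:\langle t|\rho|t\rangle>0\}.$$
It depends only on the range of $\rho$, and this range lies in the span of the vectors $|t\rangle$ with $t\in\mathrm{tab}(\rho)$.

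Logarithms have base $b>1$. The Rényi entropy is $H_\gamma(\rho)=\frac1{1-\gamma}\log\operatorname{Tr}\rho^\gamma$, extended to $\gamma=0,1,\infty$ by limits. It is non-increasing in $\gamma$, and $H_0$ is the logarithm of the rank. For $\gamma>1$ it equals $-\log\|\rho\|_\gamma/(1-1/\gamma)$, where $\|\cdot\|_\gamma$ is the Schatten norm.

We write $S=H_1$ for von Neumann entropy and $H$ for Shannon entropy. The relative entropy $S(\sigma\|\rho)=\operatorname{Tr}\sigma(\log\sigma-\log\rho)$ is non-negative and does not increase under quantum channels (data processing). For $\gamma\in[0,1)$ put
$$\hat\gamma=\frac{\gamma}{1-\gamma},$$
and let $\rho^0$ be the projector onto the range of $\rho$. The following variational formula is standard.

**Lemma 1.** Let $\gamma\in[0,1)$, and let the range of $\sigma$ lie in that of $\rho$. Then
$$S(\sigma)\le H_\gamma(\rho)+\hat\gamma\,S(\sigma\|\rho),$$
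with equality for $\sigma=\rho^\gamma/\operatorname{Tr}\rho^\gamma$.

*Proof.* The right side minus the left side equals $\frac1{1-\gamma}S\big(\sigma\,\|\,\rho^\gamma/\operatorname{Tr}\rho^\gamma\big)$. ∎

## 3 Classical worst-case size bounds

### 3.1 The entropic bound and the color number

The worst-case exponent is
$$s(Q)=\sup_D\frac{\log|Q(D)|}{\log\mathrm{rmax}(D)}\le m,$$
where $\mathrm{rmax}(D)\ge2$ and $Q(D)\ne\emptyset$. Choosing one satisfying assignment for each answer gives a *witness table* $T_D$. It satisfies $\mathcal F$, and
$$|T_D|=|\pi_{u_0}T_D|=|Q(D)|,\qquad|\pi_{u_j}T_D|\le\mathrm{rmax}(D)\quad(j\in[m]).$$
The next two lemmas restate the entropic characterization of $s(Q)$ [10, 11] in the form we need.

**Lemma 2.** Let $N_0=\mathrm{rmax}(D)\ge2$ and $|Q(D)|=N_0^c$. For every real $N\ge N_0$ there is a table $T$ satisfying $\mathcal F$ with $|T|=|\pi_{u_0}T|\ge(N/N_0)^c$ and $|\pi_{u_j}T|\le N$ for all $j\in[m]$.

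*Proof.* Take the product of $\lfloor\log_{N_0}N\rfloor$ copies of $T_D$. ∎

**Lemma 3.** Let $g(U)=\sum_i\lambda_iH(X^i_U)$ be a finite convex combination, where each random tuple $X^i$ has finite support and satisfies $\mathcal F$. Then $g(u_0)\le s(Q)\max_{j\in[m]}g(u_j)$.

*Proof.* By continuity, assume that all weights and probabilities are rational. For sufficiently divisible $N$, let $T$ consist of all sequences whose $i$-th block has length $\lambda_iN$ and has the law of $X^i$ as its empirical distribution. Then $T$ satisfies $\mathcal F$, and Stirling's formula gives $\log|\pi_UT|=Ng(U)+O(\log N)$.

Make the value sets of distinct variables disjoint. Define each relation of $D$ as the union of the projections of $T$ onto the atoms with that relation symbol. Suppose two rows agree in the left-hand positions of a dependency. Their atoms then have the same variables there, and hence also in the right-hand positions, because $Q$ is chased. The rows agree in those positions because $T$ satisfies $\mathcal F$. Thus $D$ satisfies the dependencies, and
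$$|\pi_{u_0}T|\le|Q(D)|\le\big(m\max_j|\pi_{u_j}T|\big)^{s(Q)}.$$
Take logarithms, divide by $N$, and let $N\to\infty$. ∎

A *valid coloring* [11] assigns finite sets of colors $\mathcal L(x)$, not all empty, so that $\mathcal L(B)\subseteq\mathcal L(A)$ for every $A\to B\in\mathcal F$. Here $\mathcal L(U)=\bigcup_{x\in U}\mathcal L(x)$. The *color number* is
$$C(Q)=\max_{\mathcal L}\frac{|\mathcal L(u_0)|}{\max_{j\in[m]}|\mathcal L(u_j)|}.$$
Giving all variables one common color shows that $C(Q)\ge1$. Replacing colors by independent fair bits in Lemma 3 shows that $C(Q)\le s(Q)$.

**Example 1.** The triangle query $R_0(x,y,z)\leftarrow R_1(x,y)\wedge R_2(y,z)\wedge R_3(z,x)$ without dependencies has $C(Q)=s(Q)=3/2$ [2, 11].

### 3.2 The single-order dichotomy

The program of [19] maximizes $H_\alpha(\rho_{u_0})$ subject to $H_\alpha(\rho_{u_j})\le1$ for all $j\in[m]$. Its remaining constraints are shown there to say that $\rho$ is classical and that its table satisfies $\mathcal F$. Denote its value by $h_\alpha(Q)$. *Head absorption* means that $u_0\subseteq\mathrm{cl}(u_j)$ for some $j\in[m]$.

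**Theorem 1 (Uotila and Lu [19]).** Let $\alpha\in(0,1)$. Under head absorption, $h_\alpha(Q)\le1$ and $s(Q)\le1$. Otherwise $h_\alpha(Q)=+\infty$ and $C(Q)>1$.

In particular, head absorption is equivalent to $s(Q)=1$.

## 4 Size bounds with two Rényi entropies

### 4.1 The program over quantum states

**Definition 1 (Admissible state).** A state $\rho$ on $\mathcal H_V$ is *admissible* if

- **(A1)** $\mathrm{tab}(\rho)$ satisfies $\mathcal F$, and
- **(A2)** $\rho=\sum_\nu\tau_\nu\otimes\omega_\nu$, where the $\tau_\nu$ are positive semidefinite operators on $\mathcal H_{u_0}$ with pairwise disjoint tables, and the $\omega_\nu$ are classical states on $\mathcal H_{V\setminus u_0}$.

For a full query, (A2) always holds. Every mixture of superpositions of the rows of a table satisfying $\mathcal F$ is then admissible, however entangled it is. For other queries, (A2) requires superposed answers to have the same distribution of witnesses. Every classical state satisfies (A2), with one term for each answer.

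For $\alpha,\beta\in[0,\infty]$ and $b>1$, let $h_{\alpha,\beta}(Q,b)$ be the supremum in the program
$$
\begin{array}{lll}
\text{maximize}&H_\beta(\rho_{u_0})&\\
\text{subject to}&H_\alpha(\rho_{u_j})\le1&\text{for all }j\in[m],\\
&\rho\text{ is admissible.}&
\end{array}
$$
Restricting to classical states and setting $\alpha=\beta\in(0,1)$ gives $h_\alpha(Q)$.

### 4.2 From quantum states to distributions

Measuring a state preserves its table, but it can raise the entropies of the body atoms. Our first main result removes this excess by revealing the values of a random set of variables.

**Theorem 2.** Let $\rho$ be any state on $\mathcal H_V$, and let $X$ be the outcome of measuring it in the computational basis. There is a random subset $I\subseteq V$, independent of $X$, such that $g(U)=\mathbb E_I\,H(X_U\mid X_I)$ satisfies
$$g(V)=S(\rho)\qquad\text{and}\qquad g(U)\le S(\rho_U)\quad\text{for all }U\subseteq V.$$

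*Proof.* Identify $V$ with $[n]$. For a vector $r$, write $r(U)=\sum_{i\in U}r_i$.

*Step 1: dividing the excess entropy among the variables.* For a state $\tau$ on a set of variables containing $i$, put
$$c_i(\tau)=S(\Delta_{\{i\}}\tau)-S(\tau)=S(\tau\,\|\,\Delta_{\{i\}}\tau)\ge0.$$
Pinching or tracing out other variables commutes with $\Delta_{\{i\}}$. By data processing, neither operation increases $c_i$. Define $r_i=c_i(\Delta_{[i-1]}\rho)$. For $i\in U$ we obtain
$$c_i(\Delta_{U\cap[i-1]}\,\rho_U)\le r_i\le c_i(\Delta_{U\cap[i-1]}\,\rho).$$
Both outer expressions telescope when summed over $i\in U$, so
$$H(X_U)-S(\rho_U)\le r(U)\le S(\Delta_U\rho)-S(\rho).\tag{1}$$
For $U=V$ the two bounds coincide, and $r(V)=H(X)-S(\rho)$.

*Step 2: $r(U)\le H(X_U)$.* This follows from the Groenewold–Lindblad inequality [14], whose proof we recall. Let $\Pi_a$ project onto the value $a$ of the variables in $U$, and let $p_a=\operatorname{Tr}\Pi_a\rho$. The operators $\Pi_a\rho\Pi_a$ and $\sqrt\rho\,\Pi_a\sqrt\rho$ have the same spectrum, and the latter sum to $\rho$. Concavity of $S$ gives
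$$S(\Delta_U\rho)=H(X_U)+\sum_{a:\,p_a>0}p_a\,S\big(\sqrt\rho\,\Pi_a\sqrt\rho/p_a\big)\le H(X_U)+S(\rho).$$
By (1), $r$ belongs to the polymatroid polytope [8]
$$\mathcal P=\{v\in\mathbb R^V_{\ge0}: v(U)\le H(X_U)\text{ for all }U\subseteq V\}.$$

*Step 3: passing to vertices.* Let $v$ be a vertex of $\mathcal P$, and call $U$ tight if $v(U)=H(X_U)$. By submodularity of $H$, unions of tight sets are tight. Hence there is a largest tight set $I$. If $i\notin I$ and $v_i>0$, we could move $v_i$ slightly in both directions inside $\mathcal P$. Therefore $v$ vanishes outside $I$. It follows that
$$H(X\mid X_I)=H(X)-v(V)$$
and, for every $U$,
$$H(X_U\mid X_I)\le H(X_U)-H(X_{U\cap I})\le H(X_U)-v(U\cap I)=H(X_U)-v(U).$$
Write $r$ as the expectation of a random vertex, and let $I$ be the corresponding random set. Averaging gives $g(V)=H(X)-r(V)=S(\rho)$. By (1), it also gives $g(U)\le H(X_U)-r(U)\le S(\rho_U)$. ∎

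The function $g$ is a convex combination of entropy vectors of distributions on $\mathrm{tab}(\rho)$. Consequently, for any nonempty table $T$ and weights $w_U\ge0$, the maximum of $S(\rho)-\sum_Uw_US(\rho_U)$ over states with $\mathrm{tab}(\rho)\subseteq T$ is attained at a classical state. For queries we obtain the following.

**Corollary 1.** Every admissible state satisfies $S(\rho_{u_0})\le s(Q)\max_{j\in[m]}S(\rho_{u_j})$.

*Proof.* Take $g$ from Theorem 2. The operators $\tau_\nu$ in (A2) have disjoint tables and hence orthogonal ranges. Therefore
$$g(V)-g(u_0)\le H(X\mid X_{u_0})=\sum_\nu(\operatorname{Tr}\tau_\nu)\,S(\omega_\nu)=S(\rho)-S(\rho_{u_0}).$$
Since $g(V)=S(\rho)$, we get $S(\rho_{u_0})\le g(u_0)$. By (A1), Lemma 3 applies to $g$, and $g(u_j)\le S(\rho_{u_j})$ completes the proof. ∎

### 4.3 Covering sets of atoms

Orders above one need two further lemmas. Call $J\subseteq[m]$ *covering* if $u_0\subseteq\mathrm{cl}(u_J)$, where $u_J=\bigcup_{j\in J}u_j$. The empty set is not covering.

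**Lemma 4.** There is a probability vector $w$ on $[m]$ with $w(J)\le1-1/C(Q)$ for every non-covering set $J$.

*Proof.* Let $v=\min_w\max_Jw(J)$, where $J$ ranges over the non-covering sets. This is the value of a rational matrix game. By the minimax theorem, there is a list $J_1,\dots,J_a$ of non-covering sets such that every $j\in[m]$ lies in at least $va$ of them. Extending the closure coloring of [19], put
$$\mathcal L(x)=\{i\in[a]:x\notin\mathrm{cl}(u_{J_i})\}.$$
This coloring is valid because each set $\mathrm{cl}(u_{J_i})$ is closed under $\mathcal F$. The head carries all $a$ colors, and each atom carries at most $(1-v)a$. Hence $1/C(Q)\le1-v$. ∎

**Lemma 5.** Let the table $T$ satisfy $\mathcal F$ and $u_0\to V$, and let $\Pi=\sum_{t\in T}|t\rangle\langle t|$. For each $j\in[m]$, let $P_j$ be an orthogonal projector of rank at most $k$ on $\mathcal H_{u_j}$, and put $K_j=\Pi(P_j\otimes\mathbb 1)\Pi$. If $\{j_1,\dots,j_\ell\}$ is covering, then
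$$\|K_{j_1}\cdots K_{j_\ell}\|_2\le k^{\ell/2}.$$

*Proof.* First let $F$ act on $\mathcal H_U$ and $G$ on $\mathcal H_{U'}$, and extend both by identities to $\mathcal H_{U\cup U'}$. We claim that
$$\|(F\otimes\mathbb 1)(\mathbb 1\otimes G)\|_2\le\|F\|_2\|G\|_2.\tag{2}$$
Index the bases of $U\setminus U'$, $U\cap U'$, and $U'\setminus U$ by $x$, $y$, and $z$. The $(xyz,x'y'z')$ entry of the product is $\sum_{y''}F(xy,x'y'')\,G(y''z,y'z')$. Apply Cauchy–Schwarz to this sum and add over all entries to obtain (2).

Let $P_j^+$ be the entrywise absolute value of $P_j$, so $\|P_j^+\|_2\le\sqrt k$. Put $U=u_{j_1}\cup\dots\cup u_{j_\ell}$. By repeated use of (2),
$$(P_{j_1}^+\otimes\mathbb 1)\cdots(P_{j_\ell}^+\otimes\mathbb 1)=F\otimes\mathbb 1_{V\setminus U},\qquad\|F\|_2\le k^{\ell/2},$$
where $F$ has non-negative entries. The matrix $W=K_{j_1}\cdots K_{j_\ell}$ vanishes outside $T\times T$. Since $\Pi$ is diagonal with entries $0$ and $1$, we have $|W(t,t')|\le F(t[U],t'[U])$.

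On $T$, the variables in $U$ determine the head, and the head determines the tuple. Thus $t\mapsto t[U]$ is injective on $T$, and $\|W\|_2\le\|F\|_2$. ∎

### 4.4 Classification of the Rényi entropy program

**Theorem 3 (Main result).** Let $Q$ satisfy the conventions of Section 2.1, let $\alpha,\beta\in[0,\infty]$, and let $b>1$. Every database with $\mathrm{rmax}(D)\le b$ satisfies $|Q(D)|\le b^{h_{\alpha,\beta}(Q,b)}$. Moreover:

1. If $\alpha\le1\le\beta$, or if $\alpha,\beta<1$ and $\hat\beta\ge s(Q)\,\hat\alpha$, then
$$h_{\alpha,\beta}(Q,b)\le s(Q)\qquad\text{and}\qquad\lim_{b\to\infty}h_{\alpha,\beta}(Q,b)=s(Q).$$
2. If $\alpha,\beta>1$ and $b^{1/\alpha-1}>1-1/C(Q)$, then $h_{\alpha,\beta}(Q,b)$ is finite.
3. In every other case, $h_{\alpha,\beta}(Q,b)=+\infty$.

All statements remain true if the program is restricted to classical states.

*Proof.* Write $s=s(Q)$. The upper bounds below hold for all admissible states, and the lower bounds use only classical states. This gives the last assertion.

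If $\mathrm{rmax}(D)\le b$ and $Q(D)\neq\emptyset$, the uniform distribution on $T_D$ is feasible and has objective value $\log|Q(D)|$. This proves the size bound. Likewise, the uniform distribution on the table of Lemma 2 with $N=b$ is feasible and has value at least $c(1-\log_bN_0)$. Hence $\liminf_{b\to\infty}h_{\alpha,\beta}(Q,b)\ge s$ for all orders.

*(1)* It remains to bound the objective of a feasible state $\rho$ by $s$. If $\alpha\le1\le\beta$, Corollary 1 gives
$$H_\beta(\rho_{u_0})\le S(\rho_{u_0})\le s\max_jS(\rho_{u_j})\le s\max_jH_\alpha(\rho_{u_j})\le s.$$

Now let $\alpha,\beta<1$. Using the decomposition in (A2), define
$$\sigma=\frac1{\operatorname{Tr}\rho_{u_0}^\beta}\sum_\nu\tau_\nu^\beta\otimes\omega_\nu .$$
This state is admissible and has the same range as $\rho$. Its head marginal is $\rho_{u_0}^\beta/\operatorname{Tr}\rho_{u_0}^\beta$. The factors $\omega_\nu$ cancel in $\log\sigma-\log\rho$, so
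$$d:=S(\sigma\|\rho)=S(\sigma_{u_0}\|\rho_{u_0}).$$
Put $M=\max_{j\in[m]}S(\sigma_{u_j})$. Lemma 1 and data processing give the first inequality below. The equality case of Lemma 1 and Corollary 1 give the second:
$$M\le1+\hat\alpha d,\qquad H_\beta(\rho_{u_0})=S(\sigma_{u_0})-\hat\beta d\le sM-\hat\beta d.\tag{3}$$
Thus $H_\beta(\rho_{u_0})\le s+(s\hat\alpha-\hat\beta)d$, which is at most $s$ when $\hat\beta\ge s\hat\alpha$.

*(2)* Put $\theta=b^{1/\alpha-1}$ and $v=1-1/C(Q)$. For $\alpha>1$ the body constraints say that $\|\rho_{u_j}\|_\alpha\ge\theta$. Since $\theta>v$, we can fix positive integers $k$ and $\ell$, independent of $\rho$, such that
$$\theta':=\theta-k^{1/\alpha-1}>v\qquad\text{and}\qquad\theta'^{\,\ell}>2^mv^\ell.$$

*Step 1: projectors of bounded rank.* Let $\rho$ be feasible. Let $P_j$ project onto $k$ leading eigenvectors of $\rho_{u_j}$, or onto the whole space if its dimension is smaller. The other eigenvalues are at most $1/k$ and sum to at most one, so their $\alpha$-norm is at most $k^{1/\alpha-1}$. Hence
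$$\operatorname{Tr}P_j\rho_{u_j}\ge\|P_j\rho_{u_j}\|_\alpha\ge\theta'.$$

*Step 2: fixing the witnesses.* Take $w$ from Lemma 4, and draw $y_\nu$ from $\omega_\nu$ for each $\nu$. The state $\rho'=\sum_\nu\tau_\nu\otimes|y_\nu\rangle\langle y_\nu|$ has expectation $\rho$. We can therefore fix an outcome with
$$\sum_jw_j\operatorname{Tr}P_j\rho'_{u_j}\ge\theta'.$$
Its table $T$ satisfies $\mathcal F$ and $u_0\to V$, and $\|\rho'\|_2=\|\rho_{u_0}\|_2$.

*Step 3: a moment estimate.* Define $K_j$ as in Lemma 5, and let $K=\sum_jw_jK_j\ge0$. Then $\operatorname{Tr}\rho'K\ge\theta'$, and Jensen's inequality gives
$$\theta'^{\,\ell}\le\operatorname{Tr}\rho'K^\ell=\sum_{j_1,\dots,j_\ell}w_{j_1}\cdots w_{j_\ell}\operatorname{Tr}\rho'K_{j_1}\cdots K_{j_\ell}.$$
The sequences whose index set is non-covering have total weight at most $2^mv^\ell$, and each corresponding trace has modulus at most one. By Lemma 5 and Cauchy–Schwarz, every other trace has modulus at most $k^{\ell/2}\|\rho'\|_2$. Therefore
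$$\|\rho_{u_0}\|_2\ge\delta:=k^{-\ell/2}\big(\theta'^{\,\ell}-2^mv^\ell\big)>0.$$
Finally, $\|\rho_{u_0}\|_\beta\ge\|\rho_{u_0}\|_\infty\ge\|\rho_{u_0}\|_2^2\ge\delta^2$. As $\beta>1$, this bounds $H_\beta(\rho_{u_0})$ independently of $\rho$.

*(3)* Four cases remain.

*Case a: $\alpha,\beta<1$ and $\hat\beta<s\hat\alpha$.* Then $\alpha>0$. Put $\kappa=\hat\beta/\hat\alpha<s$, and choose a database whose exponent $c$ in Lemma 2 exceeds $\kappa$. For large $N$, take the table $T$ of that lemma and a tuple $t_0\in T$. Let $\rho$ be the classical state that puts mass $1-\varepsilon$ on $t_0$ and spreads mass
$$\varepsilon=(b^{1-\alpha}-1)^{1/\alpha}N^{-1/\hat\alpha}$$
uniformly over $T$. The function $t\mapsto t^\alpha$ is subadditive, and a distribution on at most $N$ points has $\alpha$-th power sum at most $N^{1-\alpha}$. Hence
$$\operatorname{Tr}\rho_{u_j}^\alpha\le1+\varepsilon^\alpha N^{1-\alpha}=b^{1-\alpha},$$
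so $\rho$ is feasible. Each of the $|T|$ head values has mass at least $\varepsilon/|T|$. Thus, as $N\to\infty$,
$$H_\beta(\rho_{u_0})\ge\log|T|+\hat\beta\log\varepsilon\ge(c-\kappa)\log N-O(1)\longrightarrow\infty.\tag{4}$$

*Case b: $\alpha\ge1>\beta$.* Choose $\gamma<1$ with $s\hat\gamma>\hat\beta$. The states of Case a for body order $\gamma$ remain feasible, since $H_\alpha\le H_\gamma$.

*Case c: $\alpha>1=\beta$.* Let $\theta=b^{1/\alpha-1}<1$. With probability $\theta$, set all variables to $0$. Otherwise give them one common uniform value in $[N]$. This distribution is feasible, and its head entropy is at least $(1-\theta)\log N$.

*Case d: $\alpha,\beta>1$ and $\theta=b^{1/\alpha-1}\le1-1/C(Q)$.* Take an optimal coloring $\mathcal L$, and draw $(i,y)$ uniformly from $\mathcal L(u_0)\times[N]$. Give a variable $x$ the value $(i,y)$ if $i\in\mathcal L(x)$, and the value $0$ otherwise.

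Consider $A\to B\in\mathcal F$. Either the values on $A$ reveal $(i,y)$, or they are all zero, in which case so are the values on $B$. Thus the distribution satisfies $\mathcal F$. Each atom is entirely zero with probability at least $1-1/C(Q)\ge\theta$, so the distribution is feasible. The head is uniform on at least $N$ values, and the objective is at least $\log N$. ∎

For $\alpha=\beta\in(0,1)$, the condition in part (1) reads $s(Q)\le1$. This is head absorption, so we recover the dichotomy of Theorem 1. The proof also determines how fast the program diverges.

**Corollary 2.** Let $\alpha,\beta<1$ with $\hat\beta<s(Q)\hat\alpha$, and fix $b$. If we add the constraints $\operatorname{rank}\rho_{u_j}\le N$ for $j\in[m]$, the value of the program is
$$\big(s(Q)-\hat\beta/\hat\alpha+o(1)\big)\log N\qquad(N\to\infty).$$
This holds over admissible states and over classical states.

*Proof.* For the lower bound, let $c$ approach $s$ in (4). For the upper bound, note that (3) holds for all $\alpha,\beta<1$, and that now $M\le\log N$. With $\kappa=\hat\beta/\hat\alpha$,
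$$H_\beta(\rho_{u_0})\le(s-\kappa)M+\kappa(M-\hat\alpha d)\le(s-\kappa)\log N+\kappa.\qquad∎$$

In particular, when the program of [19] is unbounded, it diverges at rate exactly $s(Q)-1$.

**Example 2.** For the triangle query, every tripartite state is admissible. Take $\alpha=1/2$. Since the base $b$ is arbitrary, part (1) gives
$$H_{3/5}(\rho_{xyz})\le\tfrac32\max\{H_{1/2}(\rho_{xy}),H_{1/2}(\rho_{yz}),H_{1/2}(\rho_{zx})\}.$$
For every head order below $3/5$ the program is unbounded. For $\alpha=\beta=2$ it is finite exactly when $b<9$. Thus pair purities $\operatorname{Tr}\rho_{u_j}^2\ge p$ force a positive dimension-free lower bound on $\operatorname{Tr}\rho_{xyz}^2$ if and only if $p>1/9$.

### 4.5 Spectral functional dependencies

Uotila and Lu also propose a notion of dependency that refers to no basis. We say that $\rho$ satisfies $A\to B$ *spectrally* if $\rho_{A\cup B}$ and $\rho_A$ have the same nonzero eigenvalues, with multiplicity. We show that this notion cannot replace (A1) in Corollary 1. In this subsection, entropies are in bits.

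We use the following known result, in which $\bar U=[5]\setminus U$.

**Fact ([13, 16]; see also [7, Section 4]).** There are proper subsets $A_1,\dots,A_k,B_1,\dots,B_k$ of $[5]$, with each element lying in as many sets $A_i$ as sets $B_i$, such that
$$\sum_iH(Z_{B_i})\le\sum_iH(Z_{A_i})\tag{5}$$
for every finitely supported $Z=(Z_1,\dots,Z_5)$, while some finitely supported $Z^*$ satisfies
$$\sum_iH(Z^*_{\bar B_i})>\sum_iH(Z^*_{\bar A_i}).\tag{6}$$

Here (5) is the inequality of Makarychev, Makarychev, Romashchenko, and Vereshchagin. It is a signed sum of conditional mutual informations, expanded with empty sets retained. Kaced showed that it fails for the dual of an entropy function. That dual differs from $U\mapsto H(Z^*_{\bar U})$ by an additive set function and a constant. Both cancel in (5), which gives (6).

**Theorem 4.** There is a full query $Q$ without self-joins, whose dependencies have single variables on the right, with the following properties. Its exponent satisfies $s(Q)\le2$, but some state $\rho$ satisfies all dependencies spectrally and has $S(\rho)>2\max_{j\in[m]}S(\rho_{u_j})$.

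*Proof. Step 1: the query.* Let $W=\{x,z_1,\dots,z_5,y_1,\dots,y_k\}$. The first atom has variable set $W$ and carries the dependencies
$$\{x,y_i\}\cup z_{B_i}\to t\qquad(i\in[k],\ t\in W).$$
Let $U_1,\dots,U_{2k}$ list the sets $\{x\}\cup z_{A_i}$ and $\{y_i\}$ for $i\in[k]$. Introduce a variable $p_J$ for each $k$-element subset $J$ of $[2k]$. For each $l\in[2k]$, add an atom on $U_l\cup Y_l$, where $Y_l=\{p_J:l\in J\}$. The head contains all variables.

Consider a distribution satisfying the dependencies. Using (5) conditioned on $x$, we get
$$kH(W)\le\sum_i\big(H(x,z_{B_i})+H(y_i)\big)\le\sum_lH(U_l).$$
Every $p_J$ lies in $k$ of the sets $Y_l$, so Shearer's inequality gives $kH(V\mid W)\le\sum_lH(Y_l\mid W)\le\sum_lH(Y_l\mid U_l)$. Adding the two bounds yields $kH(V)\le\sum_{l=1}^{2k}H(U_l\cup Y_l)$. Applied to the uniform distribution on $Q(D)$, this proves $s(Q)\le2$.

*Step 2: exactly uniform linear images.* Take $N$ independent copies of $Z^*$, and encode their five columns as binary vectors $a'_1,\dots,a'_5$. By the asymptotic equipartition property and the leftover hash lemma [12], for each $i$ there is an $\mathbb F_2$-linear map $L_i$ with
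$$d_i=NH(Z^*_{\bar B_i})-o(N)$$
output bits such that $L_ia'_{\bar B_i}$ is within total variation distance $o(1)$ of uniform.

A maximal coupling gives a random vector $e_i$, nonzero with probability $o(1)$, such that $L_ia'_{\bar B_i}+e_i$ is exactly uniform. We draw the $e_i$ independently given $a'$. Then $H(e_i)\le1+o(1)\,d_i=o(N)$. Append each $e_i$ to one column with index in $\bar B_i$.

The result is a random vector $a$ with law $q$ on a product $G=G_1\times\dots\times G_5$ of binary vector spaces. For each $i$, a linear image $M_ia_{\bar B_i}$ is exactly uniform on $\mathbb F_2^{d_i}$. By (6), we can fix $N$ so large that
$$\sum_id_i>\sum_iH(a_{\bar A_i}).\tag{7}$$
Let $E_i\subseteq G_{\bar B_i}\subseteq G$ be the row space of $M_i$. It has dimension $d_i$, and $\sum_aq(a)(-1)^{z\cdot a}=0$ for every nonzero $z\in E_i$.

*Step 3: a state on $W$.* Choose $z\in G$ uniformly. Store $z_1,\dots,z_5$ and the cosets $y_i=z_{\bar B_i}+E_i$ as basis vectors, and prepare $x$ in the state
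$$|\psi_z\rangle=\sum_a(-1)^{z\cdot a}\sqrt{q(a)}\,|a\rangle.$$
Let $\sigma$ be the resulting mixture.

If distinct $z,z'$ agree on $B_i$ and give the same coset $y_i$, then $z+z'\in E_i\setminus\{0\}$, so $\langle\psi_z|\psi_{z'}\rangle=0$. Consequently, on every subset of $W$ containing $\{x,y_i\}\cup z_{B_i}$, the reduced state is a uniform mixture of $|G|$ orthonormal vectors. Thus all dependencies hold spectrally, and $S(\sigma)=\log|G|$.

For fixed $z_{A_i}$, averaging over $z_{\bar A_i}$ dephases $a_{\bar A_i}$. This leaves $x$ in a mixture of orthogonal pure states, weighted by the law of $a_{\bar A_i}$. Hence
$$S(\sigma_{x,z_{A_i}})=\log|G_{A_i}|+H(a_{\bar A_i}),\qquad S(\sigma_{y_i})=\log|G|-\log|G_{B_i}|-d_i.$$
The sums of $\log|G_{A_i}|$ and of $\log|G_{B_i}|$ over $i$ are equal. By (7),
$$\sum_lS(\sigma_{U_l})<kS(\sigma).\tag{8}$$

*Step 4: equalizing the atoms.* Choose $L$ larger than $S(\sigma)$ and than $2\max_lS(\sigma_{U_l})$. Put $f_l=L-S(\sigma_{U_l})$ and $\Lambda=\frac1k\sum_lf_l\ge L$. The vector $f/\Lambda$ lies in $[0,1]^{2k}$ and has coordinate sum $k$. It is therefore a convex combination $\sum_J\mu_J\mathbf 1_J$ of indicator vectors of $k$-element sets.

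Let $\rho$ be the product of $\sigma$ with independent classical variables $p_J$ of entropies $\mu_J\Lambda$. The atom $W$ has entropy at most $L$, and every other atom has entropy exactly $L$. By (8),
$$S(\rho)=S(\sigma)+2L-\frac1k\sum_lS(\sigma_{U_l})>2L.\qquad∎$$

Tensor powers of $\rho$ preserve the spectral dependencies and the entropy ratio, so the gap persists as $b\to\infty$.

## 5 Discussion

The collapse in Theorem 1 comes from using the same order on both sides. A large table of small total probability has its entropy discounted in proportion to $\hat\alpha$ in the body and $\hat\beta$ in the head. The program is bounded exactly when the head discount is at least $s(Q)$ times the body discount. Above order one, finiteness depends only on the large eigenvalues, and the color number becomes the relevant parameter.

The results have three limits. First, they characterize $s(Q)$ but give no algorithm for it. Second, we do not determine the exact finite value of the program at a fixed $b$. Third, queries with projection need a condition such as (A2). For $R_0(x)\leftarrow R_1(x,y)$, maximally entangled states have body entropy zero and unbounded head entropy. We do not know whether it suffices to require only that the projected variables be classical.

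## 6 Conclusion

We determined when the Rényi entropy program over admissible quantum states is finite, for all pairs of orders and all bases. When the body order is at most one, every finite case recovers the worst-case exponent in the limit of large relations. Superpositions of the rows of a table satisfying the dependencies therefore do not increase the exponent of a full query, whereas spectral dependencies can. Finding the exact exponent under spectral dependencies remains open.
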